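# The Price of Being (Probably) Right: Efficiency of Exact and PAC Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher market with indivisible goods can always be stabilized by pricing goods out of reach, but this wastes them. We determine how much Nash welfare must be lost when $n$ players with subadditive valuations share $k\ge n$ goods, and budgets are equal up to an arbitrarily small perturbation. Every such market has an exact equilibrium that keeps an $\Omega(\sqrt{n/k})$ fraction of the optimum, and this is tight already for XOS valuations. For PAC equilibria, the size of the market drops out. Under any distribution over bundles, polynomially many samples and value queries turn any allocation into an $\varepsilon$-PAC equilibrium that keeps an $\Omega(1/\log\frac1\varepsilon)$ fraction of its Nash welfare. This is tight up to powers of $\log\log\frac1\varepsilon$, already for submodular valuations.

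## 1 Introduction

How much welfare must a market give up in order to be stable? With divisible goods and additive valuations it gives up nothing: the equilibrium from equal budgets maximizes Nash welfare (Eisenberg & Gale, 1959). With indivisible goods, market-clearing prices may not exist.

Viswanathan, Lev, Patel and Zick (2020) combine two responses. First, they let the market *burn* a good by giving it an infinite price. Second, following Jha and Zick (2020), they ask only for a *PAC equilibrium*, in which a random bundle is unlikely to be an affordable improvement for anyone. Their distribution-free efficiency guarantees are $1/\min\{n,k\}$ or $1/k$, relative to the best equilibrium. The matching impossibility results come from uninformative samples, while their experiments on additive markets point to burning as the main loss. They leave XOS and gross substitutes valuations open.

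Two costs are intertwined here: that of not knowing a good allocation, and that of making a good allocation stable. The first can be reduced by asking players questions. The second belongs to the solution concept, and no amount of data removes it. We determine the second cost for subadditive valuations, which include the gross substitutes, submodular and XOS classes.

Our results are as follows.

- **Exact equilibria lose a square root.** Some equilibrium always has an $\Omega(\sqrt{n/k})$ fraction of the optimal Nash welfare (Theorem 4.1). No better bound holds for XOS valuations, even if budgets may differ by a factor of two (Theorem 5.3). For submodular valuations the bound is tight up to logarithmic factors (Theorem 6.4).
- **PAC equilibria lose a factor independent of the market.** For every distribution, any allocation can be made an $\varepsilon$-PAC equilibrium at a loss of $O(\log\frac1\varepsilon)$, using polynomially many samples and value queries (Theorem 4.3). A loss of $(\log\frac1\varepsilon)^{1-o(1)}$ is unavoidable, even with full information (Theorem 6.4).

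Our benchmark is the best of all allocations, stable or not. We bound samples and queries, but not running time, since the construction uses a fixed point.

**Paper Structure.** Section 3 gives the procedure behind both positive results, and Section 4 applies it to subadditive markets. Sections 5 and 6 prove the matching bounds for XOS and submodular markets. Two lemmas on subset sums are proved in the appendix.

### 1.1 Related Work

Budish (2011) obtains approximate market clearing from perturbed budgets, and Jha and Zick (2020) apply his theorem to sampled bundles. The closest work to our positive results is that of Nguyen, Teytelboym and Vardi (2025). They clear the market in expectation using continuously distributed budgets. When bundles have size at most $d$, they round to outcomes that exceed each supply by at most $d-1$. All of these outcomes may assign a unit-supply good to several players. We use the same fixed-point argument, but never over-allocate.

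Barman and Krishnamurthy (2019) round additive markets by moving budgets by as much as the largest price. Babaioff, Nisan and Talgam-Cohen (2021) and Segal-Halevi (2020) study market clearing under generic budgets. Caragiannis, Gravin and Huang (2019) discard goods to combine high Nash welfare with fairness, without prices.

The closest work to our negative results is that of Feldman, Gravin and Lucier (2015). In quasi-linear markets with unsold goods, they prove an $\Omega(\sqrt k)$ welfare loss for submodular buyers. We borrow their conflict between a player who concentrates on one group of goods and a player who wants a good from every group. Their argument relies on money having value, which it lacks in a Fisher market. We show that the goods themselves can serve as money, whichever ones are burnt.

## 2 Model and Preliminaries

There are $n$ players, a set $G$ of $k$ indivisible goods, and monotone valuations $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$, *XOS* if it is a maximum of nonnegative additive functions, and *submodular* if its marginal values are nonincreasing. Each class contains the next.

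An *allocation* is a tuple of disjoint bundles. An *outcome* $(\mathcal A,\vec p,\vec b)$ consists of an allocation, prices $p_g\in[0,\infty]$ and budgets, with $p(A_i)\le b_i$ for all $i$. Here $p(S)=\sum_{g\in S}p_g$. A bundle $S$ *blocks* the outcome if some player $i$ has
$$p(S)\le b_i\quad\text{and}\quad v_i(S)>v_i(A_i).$$
The outcome is an *equilibrium* if no bundle blocks it. It is an *$\varepsilon$-PAC equilibrium* for a distribution $\mathcal D$ if $\Pr_{S\sim\mathcal D}[S\text{ blocks}]<\varepsilon$. These are the definitions of Viswanathan et al. (2020); in particular, unsold goods need not be free.

Rescaling a player's valuation does not change the set of equilibria. We therefore measure efficiency by Nash welfare, whose ratios share this invariance, instead of by the sum of values:
$$NW(\mathcal A)=\Big(\prod_{i=1}^n v_i(A_i)\Big)^{1/n},\qquad ER(\mathcal A)=\frac{NW(\mathcal A)}{\max_{\mathcal X}NW(\mathcal X)}.$$
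The maximum is over all allocations, and we read $0/0$ as $1$.

We depart from Viswanathan et al. in two further ways. As in Budish (2011), players have equal entitlements, and the market chooses budgets in $[1,1+\beta]$ for an arbitrarily small $\beta>0$. Also, the learner may make *value queries*, asking for $v_i(S)$. Without these allowances there is no guarantee at all.

**Example 2.1.** Two unit-demand players value goods $(g,g')$ at $(2,1)$ and $(1,0)$. If $b_1>b_2$ is imposed, then $\{g\}$ blocks whenever player 2 holds $g$. Every equilibrium thus has Nash welfare zero.

Next, let $n=k$, let each player value only one good, chosen by a random permutation, and let $\mathcal D$ always return $G$. Samples reveal nothing, so a learner without queries gets positive Nash welfare with probability at most $1/n!$.

### 2.1 Two Standard Tools

**The local lemma** (Alon & Spencer, 2016, Lemma 5.1.1, with weights $2\Pr[E]$). Consider finitely many events. Suppose each event $E$ is mutually independent of all events outside a set $\Gamma(E)\ni E$, and $\sum_{F\in\Gamma(E)}\Pr[F]\le\frac14$. Then with positive probability none of them occurs.

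**Uniform convergence** (Anthony & Bartlett, 1999, Chapter 5). For a class of $\{0,1\}$-valued functions of VC dimension $V$, a sample of size $O(\frac1\varepsilon(V\log\frac1\varepsilon+\log\frac1\delta))$ has the following property with probability at least $1-\delta$. Every function with empirical mean at most $\varepsilon/2$ has true mean below $\varepsilon$.

## 3 Computing Stable Outcomes

We begin by stabilizing an allocation against small bundles. A *$d$-menu* is a nonempty family of bundles of size at most $d$ that is closed under taking subsets. Given an allocation $\mathcal X$, let $h_i$ be a most valuable single good of $X_i$ for player $i$, whenever $X_i\neq\emptyset$. Let $H$ be the set of these goods.

**Theorem 3.1.** *Let valuations be subadditive. Let $\mathcal X$ be an allocation, let $\mathcal M$ be a $d$-menu with $d\ge1$, and let $0<\beta<\rho\le1$. There is an outcome with budgets in $[1,1+\beta]$ such that:*

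1. *every price is at least $\rho$, and every good of $H$ costs more than $1$;*
2. *no bundle of $\mathcal M$ blocks;*
3. *$NW(\mathcal X)\le(150d+6\rho k/n)\,NW(\mathcal A)$.*

We set $H$ aside, as is common in Nash welfare algorithms (e.g., Garg et al., 2023), and run an auxiliary market on $G_0=G\setminus H$. Fix prices $\vec p\in[\rho,3]^{G_0}$ and a budget $b\in[1,1+\beta/2]$. Breaking ties in a fixed order, player $i$ considers two options:

- her best bundle $S\in\mathcal M$ with $S\subseteq G_0$ and $p(S)\le b$, whose value we call $u_i$;
- her best good $g\in G_0$ with $p_g\le b+1$, whose value we call $a_i$ (zero if there is no such good).

If $a_i>2u_i$, she makes a *single request* $Q_i=\{g\}$. Otherwise she makes a *menu request* $Q_i=S$. Her *threshold* is $\theta_i=\max\{a_i,2u_i\}$. In both cases
$$|Q_i|\le d,\qquad p(Q_i)<3,\qquad v_i(Q_i)\ge\theta_i/2.$$
The factor two will let us raise the budget of a player who holds one good without making her want anything else on the menu.

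Draw the budgets independently and uniformly from $[1,1+\beta/2]$. The *load* of a good is $x_g(\vec p)=\sum_i\Pr[g\in Q_i]$. The next lemma follows the argument of Budish (2011) and Nguyen et al. (2025), with the supply of each good cut to $1/(8d)$.

**Lemma 3.2.** *There are prices at which every load is at most $1/(8d)$ and $p(G_0)\le\rho k+24dn$.*

*Proof.* Fix $\vec p$. For all but finitely many budgets, a player's request is constant on a neighborhood of $\vec p$. By dominated convergence, the loads are continuous. Let $\lambda=1/(8d)$, and map each $p_g$ to the point of $[\rho,3]$ nearest to $p_g+x_g(\vec p)-\lambda$. Brouwer's theorem gives a fixed point.

At this point, $x_g>\lambda$ would force $p_g=3$, but nobody requests a good of price $3$. Also, $x_g<\lambda$ forces $p_g=\rho$. So all loads are at most $\lambda$, with equality when $p_g>\rho$. Therefore
$$\lambda\sum_{g:\,p_g>\rho}p_g\le\sum_i\mathbb E[p(Q_i)]\le3n.\qquad\square$$

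**Lemma 3.3.** *At these prices, some choice of budgets makes the requests pairwise disjoint.*

*Proof.* Let $E_{ij}$ be the event $Q_i\cap Q_j\ne\emptyset$. For each $i$, independence gives
$$\sum_{j\ne i}\Pr[E_{ij}]\le\sum_g\Pr[g\in Q_i]\,x_g\le d\cdot\frac1{8d}=\frac18.$$
The event $E_{ij}$ is mutually independent of the events involving neither $i$ nor $j$. The remaining events have total probability at most $\frac14$, so the local lemma applies. $\square$

Requests are small, so they may be worth far less than the bundles $X_i$. Algorithm 1 therefore lets each player fall back on a part of $X_i$.

> **Algorithm 1: Stabilizing an Allocation Against a Menu**
>
> 1. Take the prices of Lemma 3.2 and the budgets of Lemma 3.3. These fix $Q_i,u_i,a_i,\theta_i$. Let $Q=\bigcup_iQ_i$.
> 2. For each $i$, make each good of $X_i\setminus(H\cup Q)$ with price at most $1$ into a *chunk*. While two of her chunks have total price at most $1$, merge them. Her *fallback* $F_i$ is the best among $\{h_i\}$ and her chunks, or $\emptyset$ if $X_i=\emptyset$.
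> 3. Give player $i$ the bundle $F_i$ if $v_i(F_i)>\theta_i$, and $Q_i$ otherwise. Call her *single* if she receives $\{h_i\}$ or a single request, and *regular* otherwise.
> 4. While the single players have a cycle of strict envy, trade along it (Lipton et al., 2004). Then order them so that none envies a later one.
> 5. Give the single players strictly decreasing budgets in $(1+\beta/2,1+\beta]$, in this order. Price each one's good at her budget.
> 6. Burn all unallocated goods.

*Proof of Theorem 3.1.* The allocated bundles are disjoint, and each is affordable to its holder. Step 4 terminates, because each trade strictly benefits everyone in it. Each good of $H$ is burnt or held by a single player, so property 1 holds.

*Stability.* Suppose that player $i$ can afford a nonempty $S\in\mathcal M$.

First let $S$ contain the good of a single player $j$. That good costs $b_j>1$, and any further good costs at least $\rho>\beta$. So $S=A_j$ and $b_i\ge b_j$. Then $i$ is single and is no later than $j$ in the order, so she does not prefer $S$.

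Otherwise all goods of $S$ belong to regular players. They lie in $G_0$, have their auxiliary prices, and each costs less than $2$. If $i$ holds a menu request, her budget is unchanged, and $v_i(S)\le u_i=v_i(A_i)$. In every other case $v_i(A_i)\ge\theta_i$, so it suffices to show $v_i(S)\le\theta_i$.

If $|S|=1$, then $v_i(S)\le a_i$. If $|S|\ge2$, split $S$ into two nonempty parts. Both are in $\mathcal M$, and each costs at most $1+\beta-\rho<1$. Subadditivity gives $v_i(S)\le2u_i$. This proves property 2.

*Efficiency.* Let $\pi_i$ be the auxiliary price of $X_i\setminus H$. At most one chunk of player $i$ costs $\frac12$ or less, so she has at most $2\pi_i+1$ chunks. The goods of $X_i$ outside her chunks are $h_i$, those in $Q$, and at most $\pi_i$ goods priced above $1$. Each of these is worth at most $v_i(\{h_i\})$. Hence
$$v_i(X_i)\le(2+|X_i\cap Q|+3\pi_i)\,v_i(F_i).$$
Step 3 ensures $v_i(A_i)\ge v_i(F_i)/2$. So $v_i(X_i)\le r_iv_i(A_i)$, where $r_i=4+2|X_i\cap Q|+6\pi_i$. By Lemma 3.2,
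$$\sum_ir_i\le4n+2dn+6(\rho k+24dn)\le150dn+6\rho k.$$
Property 3 follows from the AM–GM inequality. $\square$

## 4 Subadditive Markets

It remains to deal with large bundles. For an exact equilibrium we exclude them by a minimum price. For a PAC equilibrium we burn goods at random.

### 4.1 Exact Equilibria

**Theorem 4.1.** *For every $\beta>0$, every subadditive market has an equilibrium with budgets in $[1,1+\beta]$ and*
$$ER(\mathcal A)\ge\frac1{150+60\sqrt{k/n}}.$$

*Proof.* Let $d=\lceil\frac15\sqrt{k/n}\,\rceil$ and $\rho=1/d$. We may assume $\beta<\rho$. Apply Theorem 3.1 to an optimal allocation, with all bundles of size at most $d$ as the menu. A larger bundle costs at least $1+\rho>1+\beta$, so no bundle blocks. Finally, $150d+6k/(dn)\le150+60\sqrt{k/n}$. $\square$

### 4.2 PAC Equilibria

Burning half of the goods does little harm, provided that each player's best good is spared.

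**Lemma 4.2.** *Let $v$ be subadditive with $v(X)>0$, and let $h$ be a most valuable good of $X$. Let $K$ contain each good independently with probability $\frac12$. Then $Z=v(X)/v((X\cap K)\cup\{h\})$ satisfies $\mathbb E[Z]\le8$.*

*Proof.* Scale so that $v(X)=1$. We show $\Pr[Z>4t]\le2^{-t}$ for integers $t\ge1$. This gives $\mathbb E[Z]\le4\sum_{t\ge0}2^{-t}=8$.

If $v(\{h\})\ge\frac1{4t}$, then $Z\le4t$. Otherwise, any minimal subset of $X$ with value at least $\frac1{2t}$ has value below $\frac1t$. After fewer than $t$ such subsets are removed, the rest is still worth at least $\frac1t$. So $X$ contains $t$ disjoint subsets of value at least $\frac1{2t}$.

For each such subset $P$, the variables $v(P\cap K)$ and $v(P\setminus K)$ are identically distributed and sum to at least $\frac1{2t}$. Thus $v(P\cap K)\ge\frac1{4t}$ with probability at least $\frac12$. These $t$ events are independent, and each implies $Z\le4t$. $\square$

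> **Algorithm 2: Learning an Efficient PAC Equilibrium**
>
> **Input:** an allocation $\mathcal X$, samples $S_1,\dots,S_m$, and $\varepsilon,\beta$.
>
> 1. Set $d=\lceil\log_2(4/\varepsilon)\rceil$ and $\rho=1/k$. Decrease $\beta$ if needed so that $\beta<\rho$. Query all singleton values and find $H$.
> 2. Draw $K\subseteq G$ uniformly. Set $X_i'=X_i\cap(K\cup H)$ and $Z_i=v_i(X_i)/v_i(X_i')$.
> 3. Repeat step 2 until $\frac1n\sum_iZ_i\le32$ and at most $\varepsilon m/2$ samples are subsets of $K$ of size above $d$.
> 4. Let $\mathcal M$ consist of $\emptyset$ and all subsets of those samples that have size at most $d$ and lie in $K\cup H$.
> 5. Burn the goods outside $K\cup H$. Run Algorithm 1 on the remaining goods with $\mathcal X'$ and $\mathcal M$, using the same goods $h_i$.

**Theorem 4.3.** *Let valuations be subadditive, let $\mathcal D$ be any distribution over bundles, and let $\varepsilon,\delta\in(0,\frac12]$ and $\beta>0$. Given any allocation $\mathcal X$ and*
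$$m=O\Big(\frac1\varepsilon\Big((n+k)\log(n+k)\log\frac1\varepsilon+\log\frac1\delta\Big)\Big)$$
*samples, Algorithm 2 makes $O(nk+nm/\varepsilon)$ value queries in expectation. Its output has budgets in $[1,1+\beta]$ and satisfies*
$$NW(\mathcal A)=\Omega\Big(\frac{NW(\mathcal X)}{\log(1/\varepsilon)}\Big).$$
*With probability at least $1-\delta$, the output is an $\varepsilon$-PAC equilibrium. In particular, an $\varepsilon$-PAC equilibrium with $ER(\mathcal A)=\Omega(1/\log\frac1\varepsilon)$ always exists.*

*Proof.* A sample of size above $d$ lies in $K$ with probability at most $2^{-d-1}\le\varepsilon/8$. By this, Lemma 4.2 and Markov's inequality, each condition in step 3 fails with probability at most $\frac14$. So step 2 runs at most twice in expectation. The other queries concern singletons, at most $k$ chunks, and at most $2^dm\le8m/\varepsilon$ menu bundles.

By AM–GM and Theorem 3.1,
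$$NW(\mathcal X)\le32\,NW(\mathcal X')\le32(150d+6)\,NW(\mathcal A).$$

Now consider a blocking sample. It avoids burnt goods, so it lies in $K\cup H$. It is not in $\mathcal M$, so it has more than $d$ goods. It contains no good of $H$, since it would then cost more than $1+\rho$. By step 3, at most an $\varepsilon/2$ fraction of the samples block.

Finally, fix the valuations and consider the functions $S\mapsto\mathbb 1[S\text{ blocks}]$ over all outcomes. Infinite prices can be replaced by large finite ones. On $t$ bundles, the conditions $p(S)\le b_i$ are $nt$ homogeneous linear inequalities in $n+k$ variables. By Sauer's lemma they have at most $(nt+1)^{n+k}$ truth patterns. The conditions $v_i(S)>v_i(A_i)$ have at most $(t+1)^n$ patterns. The VC dimension is therefore $O((n+k)\log(n+k))$, and uniform convergence completes the proof. $\square$

## 5 XOS Markets

We now show that Theorem 4.1 is tight. We construct two players who cannot both be content if their bundles let them pay each other accurately. Section 6 reuses the construction with other parameters.

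Let $k=s^2$, and partition the goods arbitrarily into $s$ *rows* of $s$ goods. The parameters are positive weights $w(g)$, an accuracy $\gamma>0$ and a capacity $q$. For nonempty $E$, let $x(E)$ be the largest number of goods of $E$ in one row, and let $y(E)$ be the number of rows that $E$ meets. Put
$$f_1(E)=4\gamma\big(s^2+x(E)^2\big),\qquad f_2(E)=8\gamma s\,y(E),\qquad f_1(\emptyset)=f_2(\emptyset)=0.$$
A *split* of $S$ is a pair of disjoint sets $W,E\subseteq S$ with $|W|\le q$ and $|E|\le s+1$. We call $W$ the *wallet*. For $i\in\{1,2\}$, define
$$U_i(S)=\max_{\text{splits }(W,E)\text{ of }S}\ \big[w(W)+3k|E|+f_i(E)\big].\tag{1}$$

These valuations are XOS. The function $f_2$ is a coverage function, hence XOS. The function $f_1$ is the maximum of $E\mapsto f_1(T)|E\cap T|/|T|$ over nonempty subsets $T$ of a row, because $(s^2+x^2)/x$ is nonincreasing on $[1,s]$. So $U_i$ is the maximum of the additive functions
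$$S\mapsto w(S\cap W)+3k|S\cap E|+c(S\cap E),$$
over splits $(W,E)$ of $G$ and additive clauses $c$ of $f_i$.

Given disjoint wallets $W_1,W_2$, a *payment* is a set $Y\subseteq W_1\cup W_2$ of goods that switch wallets. Its *amount* is $w(Y\cap W_2)-w(Y\cap W_1)$, the weight gained by player 1. The wallets are *liquid* if for all $z,z'\in[-10\gamma s,10\gamma s]$ there are two disjoint payments with amounts within $\gamma$ of $z$ and $z'$. If $q<k$, we also require each payment to preserve the sizes of the wallets.

**Lemma 5.1.** *Suppose that in some outcome, players 1 and 2 have optimal splits $(W_i,E_i)$ with $|E_i|=s+1$ and liquid wallets. Then, under $U_1$ and $U_2$, some bundle of at most $q+s+1$ goods blocks.*

*Proof.* Suppose not. For an exchange of goods between the two splits, let its *cost* be the price of the goods moving to player 1 minus the price of those moving to player 2. Each player can afford her current split. So an exchange that strictly benefits player 1 has positive cost, and one that strictly benefits player 2 has negative cost.

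Let $R$ be a row containing $x=x(E_1)$ goods of $E_1$. As $|E_1|=s+1$, we can choose $g_1\in E_1\cap R$ and $e_1\in E_1\setminus R$. As $|E_2|=s+1$, some $e_2\in E_2$ shares its row with another good of $E_2$. Take disjoint payments $Y$ and $Y'$ with amounts within $\gamma$ of $(8x-2)\gamma$ and $-(8x+2)\gamma$.

*Exchange I* swaps $g_1$ with $e_2$ and makes payment $Y$. Player 1 loses at most $(8x-4)\gamma$ in $f_1$ and receives at least $(8x-3)\gamma$. So the exchange has positive cost.

If $E_2$ misses $R$, this exchange also benefits player 2. She gains a row, worth $8\gamma s$, and pays at most $(8x-1)\gamma$. That is a contradiction, so there is a good $g_2\in(E_2\setminus\{e_2\})\cap R$.

*Exchange II* swaps $e_1$ with $g_2$ and makes payment $Y'$. Player 1 gains at least $(8x+4)\gamma$ in $f_1$ and pays at most $(8x+3)\gamma$. So this exchange also has positive cost.

The two exchanges involve disjoint goods, so performing both has positive cost. But player 2 then loses no row, since $g_1$ replaces $g_2$, and her wallet gains at least $(8x+1)\gamma-(8x-1)\gamma>0$. The combined cost must therefore be negative, a contradiction. $\square$

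We next need weights for which *all* large wallets are liquid. The following lemma is close to the results of Szemerédi and Vu (2006) on progressions in subset sums. The form we need has an elementary proof.

**Lemma 5.2.** *Let $s\ge16$ and $k=s^2$. Any $24s$ distinct integers in $(k,2k]$ contain a collection of at most $2s$ disjoint pairs with the following property. For every $z\in[0,2k]$, the differences of some of the pairs sum to a number in $[z-s,z]$.*

(Proof in Appendix A.)

**Theorem 5.3.** *For every even $n$ and every $k\ge n$, there is an XOS market in which every equilibrium with budgets in $[1,2]$ has $ER(\mathcal A)=O(\sqrt{n/k})$.*

*Proof.* First let $n=2$ and $k=s^2$, with $s\ge16$. Use (1) with weights $k+1,\dots,2k$, accuracy $\gamma=s$ and capacity $q=k$. Then
$$k|S|\le U_i(S)\le3k|S|+8s^3.\tag{2}$$

Suppose both players hold at least $52s$ goods in an equilibrium. Since $3k$ exceeds every weight, optimal splits have $|E_i|=s+1$ and $|W_i|\ge50s$. We show that any $25s$ goods from each wallet support a payment within $s$ of any $z\in[-10k,10k]$. The wallets are then liquid, contradicting Lemma 5.1.

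Apply Lemma 5.2 to $24s$ of the goods from $W_2$. Let $P$ consist of the lighter good of each pair and ten goods outside the pairs. Then $0\le w(P)-z\le(4s+30)k$. Add goods of $W_1$ to an initially empty set $P'$ until $w(P')\ge w(P)-z$. This takes at most $4s+30\le25s$ goods, and overshoots by at most $2k$. By Lemma 5.2, replacing some goods of $P$ by their heavier partners brings $w(P)-w(P')$ into $[z-s,z]$, as required.

So one player holds fewer than $52s$ goods, and by (2) her value is at most $164s^3$. If the other holds $t$ goods, she can afford the cheapest $\lfloor t/2\rfloor$ of them. By (2), $\lfloor t/2\rfloor\le164s$. Both values are therefore $O(s^3)$, whereas an even division gives both players $\Omega(s^4)$.

For general $n$, take $n/2$ disjoint copies with $s=\lfloor\sqrt{k/n}\rfloor$, and make the remaining goods worthless. Players value only the goods of their own copy, so an equilibrium restricts to an equilibrium of each copy. If $s<16$, the claim is trivial. $\square$

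## 6 Submodular Markets

For submodular valuations, the learner does not need to be given an allocation. Garg, Husić, Li, Végh and Vondrák (2023) compute a constant-factor approximation to the optimal Nash welfare with polynomially many value queries. Passing their allocation to Algorithm 2 gives the following.

**Corollary 6.1.** *For every submodular market and every distribution, polynomially many samples and value queries suffice to find, with probability at least $1-\delta$, an $\varepsilon$-PAC equilibrium with $ER(\mathcal A)=\Omega(1/\log\frac1\varepsilon)$.*

With the same access, learning the valuations themselves incurs a polynomial approximation factor (Balcan & Harvey, 2011).

We now show that the logarithm is essentially necessary. The blocking bundles of Theorem 5.3 may be large, so we limit the wallets' capacity and use more accurate payments.

**Lemma 6.2.** *Let $s$ be sufficiently large, and let $k=s^2$, $\ell=\lceil3\log_2k\rceil$ and $q=6\ell^2s$. There are numbers $\omega(g)\in[0,1]$, one for each of $k$ goods, with the following property. For every set $V$ of $q$ goods and every $z\in[-8,8]$, some partition of $V$ into equal-size sets $V^+,V^-$ has $|\omega(V^+)-\omega(V^-)-z|\le2/k$.*

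(Proof in Appendix B.)

We also use the known fact that submodularity places almost no restriction on ordinal preferences (cf. Babaioff, Nisan & Talgam-Cohen, 2019).

**Lemma 6.3.** *For every monotone $U$ there is a submodular valuation $v$, with values in $[\frac12,1]$ on nonempty bundles, such that $U(S)>U(T)$ implies $v(S)>v(T)$.*

*Proof.* Let $r(S)$ count the distinct pairs $(U(T),|T|)$ that lexicographically precede $(U(S),|S|)$. Set $v(S)=1-2^{-r(S)}$. The function $r$ strictly increases under inclusion. So for $S\subsetneq T$ and $g\notin T$,
$$v(T\cup\{g\})-v(T)\le2^{-r(T)}\le2^{-r(S)-1}\le v(S\cup\{g\})-v(S).\qquad\square$$

**Theorem 6.4.** *The following bounds hold for budgets in $[1,1+1/k]$.*

1. *For every sufficiently large square $k$, there is a submodular market with $O(\log k)$ players in which every equilibrium has $ER(\mathcal A)=O(\log^3k/\sqrt k)$.*
2. *For every sufficiently small $\varepsilon$, there are a submodular market and a distribution for which every $\varepsilon$-PAC equilibrium has*
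$$ER(\mathcal A)=O\Big(\frac{(\log\log(1/\varepsilon))^6}{\log(1/\varepsilon)}\Big).$$

*Proof.* Take $s,k,\ell,q,\omega$ from Lemma 6.2, and let $L=q+s+1$. For large $s$ we have $4L\le k$. Define $U_1,U_2$ by (1), with $w(g)=3k+\omega(g)$ and $\gamma=1/k$. Then $0\le f_i\le8$. Players 1 and 2 have the submodular valuations that Lemma 6.3 assigns to $U_1$ and $U_2$. Add $\ell$ additive players with $v_i(S)=|S|$.

**Claim.** *If no bundle of at most $L$ goods blocks, every additive player holds fewer than $4L$ goods.*

Suppose that one of them holds at least $4L$ goods. By Lemma 6.3, no bundle of at most $L$ goods blocks under $U_1,U_2$ either. The $L$ cheapest goods of this additive player cost at most $1$, so $U_i(A_i)\ge3kL$ for $i=1,2$. A split with fewer than $L$ goods is worth at most $3k(L-1)+q+8<3kL$. So optimal splits have $|W_i|=q$ and $|E_i|=s+1$.

Replace the most expensive good of $W_1\cup E_1$ by the additive player's cheapest good. The resulting bundle costs at most
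$$\Big(1+\frac1k\Big)\Big(1-\frac1L+\frac1{4L}\Big)\le1.$$
Its $U_2$-value is at least $w(W_1)-1+3k(s+1)$. It does not block, so $w(W_2)+8\ge w(W_1)-1$. The same argument with the players reversed gives $|w(W_1)-w(W_2)|\le9$.

Match $W_1$ with $W_2$ arbitrarily. Sort the matched pairs by their signed weight differences, which lie in $[-1,1]$, and deal them alternately into two blocks. Each block $V$ has $q/2$ goods from each wallet. Let $I(V)=w(V\cap W_1)-w(V\cap W_2)$. The two values of $I$ differ by at most $2$ and their sum lies in $[-9,9]$, so $|I(V)|\le6$.

Given $|z|\le10\gamma s\le1$, apply Lemma 6.2 to a block $V$ with target $2z+I(V)$. Consider the payment that leaves $V^+$ with player 1 and $V^-$ with player 2. It preserves wallet sizes, and its amount is
$$\tfrac12\big(w(V^+)-w(V^-)-I(V)\big),$$
which is within $1/k$ of $z$. The two blocks give disjoint payments, so the wallets are liquid. This contradicts Lemma 5.1 and proves the claim.

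An outcome as in the claim has Nash welfare at most $(4L)^{\ell/(\ell+2)}$. For comparison, give players 1 and 2 one good each, and give each additive player at least $k/(2\ell)$ goods. Since $k^{2/(\ell+2)}\le2$,
$$ER(\mathcal A)\le2\Big(\frac{8\ell L}k\Big)^{\ell/(\ell+2)}=O\Big(\frac{\log^3s}s\Big).$$
This proves part 1.

For part 2, let $s$ be largest with $(k+1)^L\le1/\varepsilon$, so that $\log\frac1\varepsilon=\Theta(s\log^3s)$. Let $\mathcal D$ be uniform over the bundles of at most $L$ goods. Each has probability at least $\varepsilon$, so none blocks an $\varepsilon$-PAC equilibrium. The same bound applies, and substituting for $s$ gives the result. $\square$

## 7 Conclusions and Future Work

In the worst case, exact stability costs a subadditive market a factor of $\Theta(\sqrt{k/n})$ in Nash welfare. PAC stability costs $(\log\frac1\varepsilon)^{1\pm o(1)}$, however large the market. PAC equilibria were introduced to cope with missing data, but they can be far more efficient than exact equilibria even when all valuations are known.

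Several questions remain. We do not know whether our guarantees can be reached in polynomial time, or whether exact equilibria do better for additive or gross substitutes valuations. Theorem 6.4 also relies on nearly equal budgets, so a constant ratio between budgets might lower the cost of PAC stability further.

## References

Alon, N., & Spencer, J. (2016). *The Probabilistic Method* (4th ed.). Wiley.

Anthony, M., & Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Babaioff, M., Nisan, N., & Talgam-Cohen, I. (2019). Competitive equilibrium with generic budgets: Beyond additive. arXiv:1911.09992.

Babaioff, M., Nisan, N., & Talgam-Cohen, I. (2021). Competitive equilibrium with indivisible goods and generic budgets. *Mathematics of Operations Research*, 46.

Balcan, M.-F., & Harvey, N. (2011). Learning submodular functions. *STOC*.

Barman, S., & Krishnamurthy, S. K. (2019). On the proximity of markets with integral equilibria. arXiv:1811.08673.

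Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119.

Caragiannis, I., Gravin, N., & Huang, X. (2019). Envy-freeness up to any item with high Nash welfare: The virtue of donating items. arXiv:1902.04319.

Eisenberg, E., & Gale, D. (1959). Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics*, 30.

Feldman, M., Gravin, N., & Lucier, B. (2015). On welfare approximation and stable pricing. arXiv:1511.02399.

Garg, J., Husić, E., Li, W., Végh, L., & Vondrák, J. (2023). Approximating Nash social welfare by matching and local search. *STOC*.

Jha, T., & Zick, Y. (2020). A learning framework for distribution-based game-theoretic solution concepts. arXiv:1903.08322.

Lipton, R., Markakis, E., Mossel, E., & Saberi, A. (2004). On approximately fair allocations of indivisible goods. *EC*.

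Nguyen, T., Teytelboym, A., & Vardi, S. (2025). Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

Segal-Halevi, E. (2020). Competitive equilibrium for almost all incomes: Existence and fairness. arXiv:1705.04212.

Szemerédi, E., & Vu, V. (2006). Finite and infinite arithmetic progressions in sumsets. *Annals of Mathematics*, 163.

Viswanathan, V., Lev, O., Patel, N., & Zick, Y. (2020). The price is (probably) right: Learning market equilibria from samples. arXiv:2012.14838.

## Appendix A. Missing Proofs from Section 5

Both subset-sum lemmas use the following observation.

**Fact A.1.** *Let $\sigma_0>0$ and $\sigma_j=\sigma_{j-1}+\Delta_j$, where $0<\Delta_j\le\sigma_{j-1}$. For every $z\in[0,\sigma_t]$, some subset of $\Delta_1,\dots,\Delta_t$ has its sum in $[z-\sigma_0,z]$.*

*Proof.* For $t=0$, take the empty set. If $z\le\sigma_{t-1}$, use induction. Otherwise include $\Delta_t$, and use induction on $z-\Delta_t\in[0,\sigma_{t-1}]$. $\square$

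*Proof of Lemma 5.2.* Start with $\sigma=s$. While $\sigma<2k$, choose two unused integers whose difference is as large as possible subject to being at most $\sigma$, and add this difference to $\sigma$. Such a pair exists whenever more than $s$ integers are unused. By Fact A.1, it suffices to show that the process stops within $2s$ steps.

Run it until it stops or has made $6s$ steps. Let $V'$ be the integers still unused, so $|V'|\ge12s$. Let $c_j$ be the largest number of elements of $V'$ among $2^j$ consecutive integers, and put $y_j=2^j/c_j$. Since $c_j\le2c_{j-1}$, the sequence $y_j$ is nondecreasing.

Say that a step has *scale* $j$ if it starts with $\sigma\in[2^j,2^{j+1})$. Only scales with $s/2<2^j<2k$ occur. For these, $(k,2k]$ is covered by at most $3k/2^j$ runs of $2^j$ consecutive integers. Hence $c_j\ge4\cdot2^j/s>2$ and $y_j\le s/4$.

The two extreme elements of a set attaining $c_j$ are an eligible pair at every step of scale $j$. There are two cases.

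- If $c_j>c_{j-1}$, they differ by at least $2^{j-1}$. So scale $j$ has at most two steps.
- If $c_j=c_{j-1}$, they differ by at least $c_j-1\ge c_j/2$. So scale $j$ has at most $1+2y_j=1+4(y_j-y_{j-1})$ steps.

Summing over the scales gives at most $2(\log_2(4s)+1)+s\le2s$ steps. This is below $6s$, so the process has stopped. $\square$

## Appendix B. Missing Proofs from Section 6

*Proof of Lemma 6.2.* Draw the $\omega(g)$ independently and uniformly from $[0,1]$. A *trade* is a pair $(P,Q)$ of disjoint nonempty sets of equal size, ordered so that its *value* $\omega(P)-\omega(Q)$ is nonnegative. It is *short* if it uses at most $2\ell$ goods. A *scale* is a power of two in $[\frac1{4k},\frac12]$.

*Step 1: choosing the weights.* For a set $B$ of goods, let
$$C(B)=\{\omega(P)-\omega(Q):P,Q\subseteq B\text{ disjoint},\ |P|=|Q|+1\}.$$
For a scale $\eta$ and disjoint sets $B_1,B_2$ of size below $\ell$, let $J(B_1,B_2,\eta)$ be the set of points of $[0,1]$ within $\eta/s$ of both $C(B_1)$ and $C(B_2)$.

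Condition on the weights in $B_1\cup B_2$. If $J$ has measure at most $3/s$, the number of other goods with weight in $J$ is binomial with mean at most $3s$. By the Chernoff bound, it exceeds $6s$ with probability at most $e^{-s}$. There are only $e^{O(\log^2s)}$ triples $(B_1,B_2,\eta)$. So we can fix the weights such that every $J$ of measure at most $3/s$ contains the weights of at most $6s$ goods outside $B_1\cup B_2$.

*Step 2: for every scale $\eta$, any $3\ell s$ goods contain a trade with value in $[\eta,2\eta]$.* Suppose that a set $T$ of $3\ell s$ goods has no such trade. Take a maximal collection of disjoint short trades in $T$ with values in $[\eta/s,\eta)$. It has fewer than $s$ members, since otherwise merging them one at a time would reach a value in $[\eta,2\eta)$. Remove their goods, leaving $T'$. Then:

$(*)$ Every short trade in $T'$ has value below $\eta/s$ or above $2\eta$.

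Let $B_1$ be a maximal subset of $T'$ containing no trade of value at most $2\eta$. Let $B_2$ be such a maximal subset of $T'\setminus B_1$. Both have size below $\ell$. Indeed, $\ell$ goods have at least $k^3/(\ell+1)$ subsets of size $\lfloor\ell/2\rfloor$. Two of these have weights within $\frac1{2k}\le2\eta$, and deleting their common goods leaves a trade.

Let $g\in T'\setminus(B_1\cup B_2)$. By maximality, for each $j\in\{1,2\}$ it belongs to a trade in $B_j\cup\{g\}$ of value at most $2\eta$. By $(*)$ that value is below $\eta/s$. Hence $\omega(g)\in J=J(B_1,B_2,\eta)$.

For $c_1\in C(B_1)$ and $c_2\in C(B_2)$, the number $|c_1-c_2|$ is the value of a short trade in $T'$. By $(*)$, any two points of $J$ are therefore at distance below $3\eta/s$ or above $2\eta-2\eta/s\ge\eta$. So $J$ meets every interval of length $\eta$ in a set of diameter at most $3\eta/s$, and has measure at most $3/s$. Step 1 now gives
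$$|T|\le2\ell(s-1)+2\ell+6s<3\ell s,$$
a contradiction.

*Step 3: splitting $V$.* Divide $V$ into $2\ell$ batches of $3\ell s$ goods, and start with $\sigma=1/k$. While $\sigma<10$, let $\eta$ be the largest power of two not exceeding $\min\{\sigma,1\}/2$. Take a trade $(P_j,Q_j)$ of value $\Delta_j\in[\eta,2\eta]$ from a fresh batch, and add $\Delta_j$ to $\sigma$. Each step has $\min\{\sigma,1\}/4\le\Delta_j\le\sigma$. The process thus ends within $\log_{5/4}k+O(1)\le2\ell$ steps, with $\Sigma=\sum_j\Delta_j\ge9$.

An even number of goods of $V$ belong to no chosen trade. Deal them alternately to $V^+$ and $V^-$ in decreasing order of weight, which creates a difference $e\in[0,1]$. Put each $Q_j$ in $V^+$ and each $P_j$ in $V^-$. Now $\omega(V^+)-\omega(V^-)=e-\Sigma$.

Swapping $P_j$ with $Q_j$ keeps the sizes equal and adds $2\Delta_j$ to this difference. For $|z|\le8$, the number $(z-e+\Sigma)/2$ lies in $[0,\Sigma]$. By Fact A.1, some subset of the $\Delta_j$ sums to within $1/k$ of it. Swapping those trades brings the difference within $2/k$ of $z$. $\square$
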